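\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\cin}{\chi_{\mathrm{in}}}
\newcommand{\cout}{\chi_{\mathrm{out}}}

\title{Minimal cuts govern barren plateaus and bound the classical cost of gradients in random quantum tensor networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study gradients in quantum tensor networks of arbitrary geometry and depth whose gates are independent unitary $2$-designs.
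To a gate and a Hamiltonian term we associate the smallest dimension $\Delta$ of a cut that encloses a path from a fresh register through the gate to the term, together with a path from a fresh register to every other site of the term.
We prove that the gradient variance lies between two powers of $1/\Delta$.
The exponents depend only on the smallest register dimension $q$, and both tend to one as $q$ grows.
This is a necessary and sufficient geometric criterion for barren plateaus in such networks.
The same cuts give a deterministic classical algorithm that reaches the mean squared accuracy of $M$ measurement shots in time proportional to the circuit size times $M^{1+2/(\log_2 q-1)}$, for every $q\geq 3$.
For randomly initialized networks of large bond dimension, the classical cost of a gradient is therefore nearly linear in the shot count, whatever the architecture.
For tree and MERA networks with large Haar-random gates, the classical computation is cheaper than sampling at every accuracy.
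This proves a precise form of a conjecture by Cervero Mart\'in, Plekhanov and Lubasch.
\end{abstract}

\section{Introduction}

A variational quantum algorithm learns about its cost function by running a circuit many times and averaging the outcomes.
With $M$ runs, or shots, it sees a gradient up to a mean squared error of order $1/M$.
The size of the gradient thus sets the price of each optimization step.
On a barren plateau~\cite{McClean,Cerezo21} the gradient variance at random initialization is exponentially small in the qubit count, and this price is prohibitive.

Quantum tensor networks are among the main candidates for avoiding the problem~\cite{Zhao,Liu,CPL,Barthel}.
Cervero Mart\'in, Plekhanov and Lubasch~\cite{CPL} examined circuits modelled on matrix product states (qMPS), tree tensor networks (qTTN) and the multiscale entanglement renormalization ansatz (qMERA), and reached two conclusions.
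The first is geometric: gradient variances decay exponentially with the distance between the observable and the canonical centre, i.e.\ the first gate.
The second is computational: a classical computer obtains these gradients more cheaply than a quantum computer can sample them.
They conjectured that the classical computer can keep its lead for qTTN and qMERA with larger gates.

Neither conclusion extends in an obvious way.
Distance cannot be the general answer, since the variance in a deep circuit stops decaying once the circuit is a $2$-design.
Exact contraction becomes very expensive for large gates: one standard two-dimensional MERA costs the sixteenth power of the bond dimension~\cite{Evenbly}.
For two-dimensional isometric networks~\cite{Zaletel}, estimating local observables is BQP-complete in the worst case~\cite{Malz}.
These are the regimes in which a quantum advantage is hoped for.

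In this article we find the general form of both conclusions for networks of independent $2$-design gates.
Distance is replaced by the dimension $\Delta$ of a constrained minimal cut.
This number has two meanings.
Its inverse is the gradient variance, up to a power that tends to one at large bond dimension (Theorem~\ref{th_cut}).
It is also the length of the state vector needed to simulate the gates inside the cut.
We show that a small number of such simulations can be combined to reproduce the whole gradient (Theorem~\ref{th_alg}).
As a result, the classical cost nearly matches the shot count at large bond dimension, and the conjecture of~\cite{CPL} follows for Haar-random gates (Theorem~\ref{th_compare}).
Table~\ref{tab} gives an overview.

\begin{table}[h]
\centering
\begin{tabular}{l|c|c}
 & qubits, $q=2$ & $q\to\infty$\\
\hline
lower bound on the gradient variance & $\frac12\Delta^{-2.42}$ & $\frac12\Delta^{-1-o(1)}$\\[2pt]
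upper bound on the gradient variance & $\frac23\Delta^{-1/7}$ & $\frac23\Delta^{-1+o(1)}$\\[2pt]
classical cost of matching $M$ shots & $O(WM^{14})$ & $O(WM^{1+o(1)})$
\end{tabular}
\caption{\label{tab}
Main results for networks of independent $2$-design gates on registers of dimension at least $q$.
Here $W$ is the circuit size of Sec.~\ref{sec_alg}.
All exponents are independent of the architecture, the depth and the gate sizes.}
\end{table}

The closest earlier work on variances is the following.
Barthel and Miao~\cite{Barthel} analyze Haar-random MPS, TTN and MERA with transfer operators adapted to each geometry.
Zhang, Liu and Zhang~\cite{Zhang} give lower bounds for general circuits in terms of paths.
Napp~\cite{Napp}, building on~\cite{Dalzell}, expresses the cost variance of any architecture through a random walk.
His general upper and lower bounds do not match, and the upper bound decays with depth only once the depth is at least of the order of the qubit count.
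Our Lemma~\ref{lem_light} adapts his walk.
That minimal cuts control the entropies of random tensor networks at large bond dimension is due to Hayden et al.~\cite{Hayden}.
For gradients the cut must enclose a path, as in the secluded connectivity problems of~\cite{Chechik}.

On the computational side, a general link between trainability and classical simulability is proposed in~\cite{Cerezo25}.
Angrisani et al.~\cite{Angrisani} estimate observables of random $N$-qubit circuits of any architecture in time $N^{O(\log M)}$ per layer.
They allow more general gate distributions than we do, but their bound leaves room for a superpolynomial advantage of sampling.
Our aim is to bring the exponent of $M$ down to that of the quantum computer itself.
Averaging out the gates outside a region is used for one-dimensional correlators in~\cite{Mele}, and an expansion over supports with small cuts is used for random PEPS in~\cite{PEPS}.
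Our algorithm has the form of a numerical linked-cluster expansion~\cite{Rigol}.
Its clusters are ordered by boundary rather than volume, and they are selected by an idea borrowed from Marx's important separators~\cite{Marx}.

Section~\ref{sec_back} fixes the setting, Sec.~\ref{sec_res} states the results and Sec.~\ref{sec_disc} discusses them.
All proofs are in the appendices.

\section{Background}
\label{sec_back}

We define the networks in Sec.~\ref{sec_net} and the gradient variance in Sec.~\ref{sec_bp}.

\subsection{Quantum tensor networks}
\label{sec_net}

A quantum tensor network is a finite ordered list of gates joined by wires.
Each wire $e$ carries a register of dimension $q_e$.
It is an output of one gate, its \emph{owner}, and it either is an input of a later gate or remains open.
The open wires are the physical sites.
Every gate has at least one output.

Let $d_v$ and $D_v$ be the total dimensions of the inputs and outputs of gate $v$, with $d_v=1$ if there are no inputs.
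The gate appends a fresh register of dimension $\alpha_v=D_v/d_v$ in the state $|0\rangle$ and then applies a unitary $U_v\in\mathrm U(D_v)$.
We call $v$ a \emph{source} if $\alpha_v>1$.
The network prepares a state $|\psi\rangle$ on the open wires.
This framework contains qMPS, qTTN, qMERA in any dimension, and all ordinary circuits applied to $|0\cdots0\rangle$.

The following assumption is in force throughout.
\begin{assumption}\label{ass}
There is an integer $q\geq2$ such that $q_e\geq q$ for every wire and $\alpha_v\geq q$ for every source.
The unitaries $U_v$ are independent, and each is drawn from an exact unitary $2$-design, for example the Haar measure.
\end{assumption}

\subsection{Barren plateaus}
\label{sec_bp}

We use the normalized inner product $\langle X,Y\rangle=\Tr(XY)/\Tr I$ on Hermitian operators.
A \emph{term with support $A$} is a Hermitian operator $O$ on a nonempty set $A$ of open wires such that $\langle O,O\rangle=1$ and the partial trace of $O$ over each single wire of $A$ vanishes.
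Pauli strings other than the identity are examples.
Up to a constant, every Hamiltonian is a sum $H=\sum_ic_iO_i$ of mutually orthogonal terms.

The cost function of a term is $f=\langle\psi|O|\psi\rangle$.
For a gate $g$ and a traceless Hermitian generator $G$, let $\partial_{g,G}f$ be the derivative of $f$ at $\theta=0$ under $U_g\mapsto e^{-i\theta G/2}U_g$.
Its mean is zero.
We measure the size of the gradient at $g$ by
\begin{align}\label{eq_var}
\Var[\partial_gf]:=\frac{1}{D_g^2-1}\sum_{j=1}^{D_g^2-1}\E\big[(\partial_{g,G_j}f)^2\big],
\end{align}
where the $G_j$ form an orthonormal basis of generators.
Up to normalization this is the variance of the Riemannian gradient used in~\cite{Barthel,Miao}.
There is a barren plateau at $g$ if it is exponentially small in the system size $N$.

\section{Results}
\label{sec_res}

Section~\ref{sec_cut} gives the general law for the variance and Sec.~\ref{sec_arch} evaluates it for common architectures.
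Section~\ref{sec_alg} presents the classical algorithm, which we compare with sampling in Sec.~\ref{sec_comp}.

\subsection{Gradient variances and minimal cuts}
\label{sec_cut}

For a set $K$ of gates, let $\cin(K)$ be the product of the dimensions of the wires that enter $K$ from outside.
Let $\cout(K)$ be the same product over the wires that leave $K$, open wires included.
The \emph{cut dimension} of $K$ is
\begin{align}
\chi(K)=\cin(K)\,\cout(K).
\end{align}
A path is a sequence of one or more gates, each of which feeds the next.
It \emph{reaches} an open wire if its last gate owns that wire.

\begin{definition}\label{def_adm}
A set $K$ of gates is \emph{admissible} for the gate $g$ and the support $A$ if
\begin{enumerate}
\item every wire of $A$ is reached by a path in $K$ that starts at a source, and
\item some wire of $A$ is reached by such a path that contains $g$.
\end{enumerate}
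We write $\Delta(g,A)$ for the minimum of $\chi(K)$ over admissible $K$, and set $\Delta(g,A)=\infty$ if there is none.
\end{definition}

The last case occurs exactly when $g$ is outside the causal cone of $A$.
Define the exponents
\begin{align}\label{eq_exp}
\gamma=\begin{cases}1/7&\text{if }q=2,\\ 1-1/\log_2q&\text{if }q\geq3,\end{cases}
\qquad
\Gamma=1-\log_q\big[(1-q^{-1})(1-q^{-2})\big].
\end{align}
They satisfy $1/7\leq\gamma<1<\Gamma<2.42$, and both tend to $1$ as $q\to\infty$.

\begin{theorem}\label{th_cut}
Consider any network satisfying Assumption~\ref{ass}, any gate $g$ and any term with support $A$.
With $\Delta=\Delta(g,A)$,
\begin{align}
\tfrac12\,\Delta^{-\Gamma}\;\leq\;\Var[\partial_gf]\;\leq\;\tfrac23\,\Delta^{-\gamma}.
\end{align}
If $g$ owns a wire of $A$, then also $\Delta^{-\Gamma}\leq\Var[f]\leq\Delta^{-\gamma}$.
For a sum $H=\sum_ic_iO_i$ of orthogonal terms, $\Var[\partial_g\langle H\rangle]=\sum_ic_i^2\,\Var[\partial_g\langle O_i\rangle]$.
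\end{theorem}
\begin{proof}
See App.~\ref{app_cut}.
\end{proof}

No factor in Theorem~\ref{th_cut} depends on the number of gates.
Suppose that $H$ has polynomially many terms, with supports $A_i$ and with all $|c_i|$ and $1/|c_i|$ polynomially bounded in $N$.
Then the gradient variance at $g$ is at least inverse polynomial if and only if $\min_i\log\Delta(g,A_i)=O(\log N)$.
It is exponentially small if and only if $\min_i\log\Delta(g,A_i)=\Omega(N)$.

The paths in Definition~\ref{def_adm} are essential.
In a qMPS, one can enclose $g$ and the observable separately with a cut of constant dimension, however far apart they are.

\subsection{Tensor networks and layered circuits}
\label{sec_arch}

In the usual quantum tensor networks, fresh registers enter everywhere.
A cut around a long path must then be large, and this explains why distance is the relevant quantity for them.

\begin{corollary}\label{cor_dist}
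Suppose that every gate touches at most $z$ wires, that all wires have dimension at most $q_{\max}$, and that every path of $r$ gates contains a source.
Let $k=|A|$, and let $\ell<\infty$ be the number of gates on a shortest path that starts at $g$ and reaches a wire of $A$.
Then
\begin{align}
q^{\max\{k,\lfloor\ell/r\rfloor\}}\leq\Delta(g,A)\leq q_{\max}^{\,z(\ell+rk+r)}.
\end{align}
Hence $\Var[\partial_gf]=e^{-\Theta(\ell+k)}$ for fixed $z$, $q_{\max}$ and $r$.
\end{corollary}
\begin{proof}
See App.~\ref{app_arch}.
\end{proof}

This covers qMPS, qTTN, qMERA in every dimension, and two-dimensional isometric networks with a fresh register at each site.
When $g$ is the canonical centre, it is the distance law of~\cite{CPL} for $2$-design gates.
For $k$-local terms in qTTN and qMERA it gives the variance $e^{-\Theta(k+\log N)}$ at the centre.
This is much larger than the lower bound $e^{-O(k\log N)}$ conjectured in~\cite{CPL} for the gates considered there.

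In ordinary circuits all sources are in the first layer, and a cut around the whole circuit competes with a cut around a path.

\begin{corollary}\label{cor_layer}
Consider $N$ registers of dimension $q$ and $L$ layers of one- and two-register gates, where the first layer acts on every register.
Suppose that any $r$ consecutive layers couple each nonempty proper subset of the registers to its complement.
Then, for $g$ in the causal cone of $A$,
\begin{align}
q^{\min\{N,\lfloor(L-1)/r\rfloor\}}\leq\Delta(g,A)\leq q^{\min\{N,\,4L|A|\}}.
\end{align}
Hence $\Var[\partial_gf]$ and $\Var[f]$ are $e^{-\Theta(\min\{N,L\})}$ for fixed $q$, $r$ and $|A|$.
\end{corollary}
\begin{proof}
See App.~\ref{app_arch}.
\end{proof}

The general upper bound of~\cite{Napp} starts to decay at depth $\Theta(rN)$, and it was expected there that flattening begins much earlier.
Corollary~\ref{cor_layer} confirms this.

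\subsection{Classical computation of gradients}
\label{sec_alg}

We count arithmetic operations.
Say that an operator has \emph{unit cost} $t\geq1$ if applying it to a state vector takes at most $t$ operations per entry of the resulting vector.
A gate given as a circuit of $c$ two-qubit gates has unit cost $O(c)$.
A gate given as a dense $D_v\times d_v$ matrix has unit cost $O(d_v)$.
The \emph{circuit size} $W$ is the number of wires plus the unit costs of all gates, of the term $O$ and of the generator $G$.

\begin{theorem}\label{th_alg}
There is a deterministic classical algorithm with the following property.
Given a network satisfying Assumption~\ref{ass}, the sampled gates, a term $O$, a gate $g$, a generator $G$ and a number $M\geq1$, it outputs numbers $\tilde f$ and $\partial_{g,G}\tilde f$ such that
\begin{align}\label{eq_err}
\E\big[(f-\tilde f)^2\big]\leq\frac1M,\qquad
\E\big[(\partial_{g,G}f-\partial_{g,G}\tilde f)^2\big]\leq\frac{\|G\|^2}{M},
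\end{align}
where the mean is over the gates and $\|G\|$ is the operator norm.
It uses $O(WM^\nu)$ operations, with an absolute implied constant, where
\begin{align}
\nu=1+\frac{2}{\log_2q-1}\quad\text{if }q\geq3,\qquad\nu=14\quad\text{if }q=2.
\end{align}
If it is applied to each term of a sum $H=\sum_ic_iO_i$ of orthogonal terms, then~\eqref{eq_err} holds for $\langle H\rangle$ with the right-hand sides multiplied by $\sum_ic_i^2$.
\end{theorem}
\begin{proof}
See App.~\ref{app_alg}.
\end{proof}

The algorithm is short to describe.
Call a set of gates a \emph{region} if it contains the owners of $A$ and each of its gates starts a path within the set that reaches a wire of $A$.
Call a region \emph{closed} if every strictly larger region has a strictly larger cut dimension.
Let $f_K$ be the expectation value of $O$ in the subcircuit $K$ when all wires entering $K$ are maximally mixed.
\begin{enumerate}
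\item List the closed regions $K$ with $\chi(K)\leq T:=M^{1/\gamma}$.
\item Compute each $f_K$ with a state vector of length at most $\chi(K)$.
\item In order of inclusion, set $u_K=f_K-\sum_{K'\subsetneq K}u_{K'}$, where $K'$ runs over the list.
Output $\tilde f=\sum_Ku_K$, and treat derivatives in the same way.
\end{enumerate}
The list has only $O(T^{1/\log_2q})$ entries, although a single region may contain arbitrarily many gates.

\subsection{Quantum versus classical cost}
\label{sec_comp}

As in~\cite{CPL}, we take the quantum computer to estimate gradients by sampling.
For Pauli $O$ and $G$, the parameter-shift rule~\cite{Mitarai} with $M/2$ shots at each of the two shifts has a mean squared error between $2/(3M)$ and $1/M$, see App.~\ref{app_alg}.
If the gates are given as circuits of two-qubit gates and we keep only the causal cone, these shots cost of order $WM$ elementary gates.
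Theorem~\ref{th_alg} reaches the same accuracy with $O(WM^\nu)$ operations, and $\nu\to1$ as $q\to\infty$.

For generic gates the comparison tips in favour of the classical computer.
Implementing a generic isometry takes $\Omega(d_vD_v)$ two-qubit gates~\cite{Iten}.
We therefore charge
\begin{align}
C_{\mathrm{qu}}=M\sum_{v\in\text{causal cone}}d_vD_v
\end{align}
for $M$ shots.
We say that the causal cone has \emph{width} $w$ if its gates can be applied in an order in which at most $w$ wires are present at any time, when wires that do not lead to $A$ are traced out after they appear.
For geometrically local terms in qMPS, qTTN and qMERA, $w$ does not depend on the system size or the bond dimension.

\begin{theorem}\label{th_compare}
Let all registers have the same dimension $q\geq4$, a power of two.
Let the gates be independent and Haar random, given as dense matrices, each with between $2$ and $z$ outputs.
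Let $O$ and $G$ be Pauli strings.
Then $\partial_{g,G}f$ can be computed classically, with mean squared error no larger than that of the $M$-shot parameter-shift estimate, using $C_{\mathrm{cl}}$ operations, where:
\begin{enumerate}
\item for every architecture, $C_{\mathrm{cl}}/C_{\mathrm{qu}}=O(z/q)$ whenever $M\leq q^{(\log_2q-1)/2}$;
\item if the causal cone has width $w$, then $C_{\mathrm{cl}}/C_{\mathrm{qu}}=O(z\,16^w/q^2)$ for every $M$.
\end{enumerate}
\end{theorem}
\begin{proof}
See App.~\ref{app_alg}.
\end{proof}

The second statement is our precise form of the conjecture in~\cite{CPL}.
For each qTTN or qMERA geometry there is a bond dimension above which the classical computation is cheaper, for all system sizes, all gates and all accuracies.
The first statement needs no tensor network structure at all, and it covers shot counts that are superpolynomial in $q$.

\section{Discussion}
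\label{sec_disc}

In a network of independent $2$-design gates, a gradient is large only if a subcircuit with a small boundary carries it.
A subcircuit with a small boundary is also cheap to simulate.
At large bond dimension these two effects have the same exponent.
Enlarging the gates therefore makes exact contraction hard without giving sampling a comparable advantage at initialization.

The results have definite limits.
They concern mean squares at random initialization, and say nothing about trained circuits.
They do not cover gates that are shared between positions, or blocks that are not $2$-designs, such as the rotation and CNOT blocks of~\cite{CPL}.
The comparison is with sampling.
Coherent amplitude estimation~\cite{Brassard} needs only about $\sqrt M$ repetitions, so a roughly quadratic advantage remains possible for it.

We have not proved a classical lower bound.
An exponent $\nu<1$ at large $q$ would, however, estimate observables of deep random circuits to a fraction of their standard deviation faster than state-vector simulation does.
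It is open whether $\nu=1$ can be reached for qubits.

\appendix

\section{Second moments}
\label{app_mom}

The Hermitian operators on a set of wires form a real Euclidean space under $\langle\cdot,\cdot\rangle$.
It is the tensor product of the spaces of the single wires, and $I$ is a unit vector in it.
We write $\Pi_S$ for the orthogonal projector onto the operators that act as the identity outside the set $S$ of wires.
For a term $O$ with support $A$, we have $\Pi_SO=O$ if $A\subseteq S$, and $\Pi_SO=0$ otherwise.

The map $X\mapsto U_vXU_v^\dagger$ has the form $1\oplus R_v$, where $1$ acts on the multiples of $I$ and $R_v$ is an orthogonal matrix on the traceless operators.
The $2$-design property and Schur orthogonality give
\begin{align}\label{eq_schur}
\E[R_v]=0,\qquad\E\big[(R_v)_{ij}(R_v)_{kl}\big]=\frac{\delta_{ik}\delta_{jl}}{D_v^2-1}.
\end{align}
In particular $\E[R_vYR_v^T]=\E[R_v^TYR_v]=\Tr(Y)\,\Id/(D_v^2-1)$ for any matrix $Y$.

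Let $J_vX=\langle0|X|0\rangle$, where $|0\rangle$ is the state of the fresh register.
The transpose of this map is $J_v^TY=\alpha_vY\otimes|0\rangle\langle0|$, so
\begin{align}\label{eq_J}
J_vI=I,\qquad J_vJ_v^T=\alpha_v\,\Id.
\end{align}
In the Heisenberg picture, gate $v$ acts as $J_v(1\oplus R_v^T)$.

The cost function is thus affine in each $R_v$, and we can write
\begin{align}\label{eq_ES}
f=\sum_B\hat f_B,\qquad w_B:=\E[\hat f_B^{\,2}].
\end{align}
Here $B$ runs over sets of gates, and $\hat f_B$ is linear in each $R_v$ with $v\in B$ and independent of the others.
This is the Efron--Stein decomposition~\cite{Efron}.
By~\eqref{eq_schur}, components with different $B$ are orthogonal.
Moreover $w_B$ is a positive multiple of the sum of the squared coefficients of $\hat f_B$, so $w_B=0$ only if $\hat f_B$ vanishes identically.

Setting $R_v=0$ turns gate $v$ into the channel that discards its inputs and emits the maximally mixed state.
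For any set $K$ of gates we define
\begin{align}\label{eq_fK}
f_K=\sum_{B\subseteq K}\hat f_B ,
\end{align}
which is the cost function after this replacement is made for all $v\notin K$.
For regions this agrees with the definition in Sec.~\ref{sec_alg}.

The first lemma relates derivatives to the weights $w_B$.
Its first identity is the relation between single-gate variances and gradients of~\cite{Miao}.

\begin{lemma}\label{lem_grad}
Let $h=\sum_B\hat h_B$ be affine in each $R_v$, and put $\mathcal I_g(h)=\sum_{B\ni g}\E[\hat h_B^2]$.
Then $\E[\partial_{g,G}h]=0$ and
\begin{align}
\Var[\partial_gh]=\frac{D_g^2}{2(D_g^2-1)}\,\mathcal I_g(h),\qquad
\E\big[(\partial_{g,G}h)^2\big]\leq\|G\|^2\,\mathcal I_g(h).
\end{align}
The prefactor in the first identity lies in $(1/2,2/3]$.
\end{lemma}
\begin{proof}
Put $D=D_g$ and write $h=h_0+\Tr(C^TR_g)$, where $h_0$ and $C$ depend only on the other gates.
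By~\eqref{eq_schur}, $\mathcal I_g(h)=\E\|C\|_F^2/(D^2-1)$.
Let $\mathcal L_G=-\frac i2[G,\cdot\,]$, which is antisymmetric and has norm at most $\|G\|$.
Then $\partial_{g,G}h=\Tr(C^T\mathcal L_GR_g)$.
This has mean zero and second moment $\E\|\mathcal L_G^TC\|_F^2/(D^2-1)$, which gives the inequality.

For an orthonormal basis of generators and traceless $X$, we have $\sum_jG_j^2=(D^2-1)I$ and $\sum_jG_jXG_j=-X$.
Hence $\sum_j[G_j,[G_j,X]]=2D^2X$, that is, $\sum_j\mathcal L_{G_j}\mathcal L_{G_j}^T=(D^2/2)\,\Id$.
Inserting this into~\eqref{eq_var} gives the identity.
\end{proof}

We next describe the second moments by a random process, following~\cite{Dalzell,Napp}.
Give each gate an independent uniform number $\xi_v\in[0,1)$, and define
\begin{align}
p_v(s)=\frac{\alpha_vs^2-1}{D_v^2-1}\in[0,1]\qquad\text{for }1\leq s\leq d_v.
\end{align}
The \emph{run on $K$} visits the gates in time order and declares each of them lit or dark.
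A wire is lit if its owner is lit.
Gates outside $K$ are dark.
A gate $v\in K$ is lit if and only if $\xi_v<p_v(s)$, where $s$ is the product of the dimensions of its lit inputs.
Since $p_v$ is increasing, for fixed $\xi$ the set of lit gates grows with $K$.

\begin{lemma}\label{lem_light}
Let $f$ and $f'$ be the cost functions of terms $O$ and $O'$, where $O$ has support $A$.
Then for every set $K$ of gates,
\begin{align}
\E[f_Kf'_K]=\langle O,O'\rangle\,\Pr[\text{all wires of $A$ are lit in the run on $K$}].
\end{align}
\end{lemma}
\begin{proof}
Represent the state $\rho$ on the wires present at a given time by the vector $x$ with $\langle x,X\rangle=\Tr(\rho X)$.
Gate $v$ maps $x$ to $(1\oplus R_v)J_v^Tx$, with $R_v$ replaced by $0$ if $v\notin K$.
We claim that $\E[xx^T]=\E[\Pi_S]$ at all times, where $S$ is the set of present wires that are lit.
This is trivial before the first gate.

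For the induction step, fix $S$ and let $S_v$ consist of the lit inputs of $v$, of total dimension $s$.
The projector $\Pi_S$ is the tensor product of $\Pi_{S_v}$ on the inputs of $v$ and a factor that $v$ does not touch.
By~\eqref{eq_J}, the matrix $Y=J_v^T\Pi_{S_v}J_v$ satisfies $\langle I,YI\rangle=1$ and $\Tr Y=\alpha_vs^2$.
For $v\in K$, Eq.~\eqref{eq_schur} gives
\begin{align}
\E\big[(1\oplus R_v)Y(1\oplus R_v)^T\big]=1\oplus p_v(s)\,\Id=\big(1-p_v(s)\big)\Pi_\emptyset+p_v(s)\,\Pi_{\text{outputs of }v}.
\end{align}
For $v\notin K$ the result is $\Pi_\emptyset$.
This proves the claim.
After the last gate it gives $\E[f_Kf'_K]=\E\langle O',\Pi_SO\rangle$, as required.
\end{proof}

By orthogonality, $\E[f_Kf'_K]=\sum_{B\subseteq K}\E[\hat f_B\hat f'_B]$.
Inverting this relation over the subsets gives two facts:
\begin{align}\label{eq_orth}
w_B\text{ depends on $O$ only through $A$},\qquad\E[\hat f_B\hat f'_B]=\langle O,O'\rangle\,w_B.
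\end{align}
Say that $g$ is \emph{pivotal in $K$} if all of $A$ is lit in the run on $K$, but not in the run on $K\setminus\{g\}$ with the same $\xi$.
Subtracting the two instances of Lemma~\ref{lem_light} gives
\begin{align}\label{eq_piv}
\sum_{B:\ g\in B\subseteq K}w_B=\Pr[g\text{ is pivotal in }K].
\end{align}

\begin{lemma}\label{lem_supp}
If $w_B>0$, then $B$ is a region, and $B$ is admissible for $(g,A)$ for every $g\in B$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem_light} gives $w_\emptyset=0$, so $B$ is nonempty.
Let $g\in B$.
By~\eqref{eq_piv}, there is a choice of $\xi$ for which $g$ is pivotal in $B$.
Fix this choice.

A lit gate that is not a source has a lit input, because $p_v(1)=0$ when $\alpha_v=1$.
So every gate that is lit in the run on $B$ ends a path in $B$ that starts at a source.
This applies to the owners of $A$.

Call a gate \emph{changed} if it is lit in the run on $B$ and dark in the run on $B\setminus\{g\}$.
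Some owner of $A$ is changed, and every changed gate other than $g$ is fed by a changed gate.
Following these gates backwards gives a path of changed gates that starts at $g$ and reaches a wire of $A$.
In particular $g$ is lit in the run on $B$, so the path extends backwards to a source.
Thus $B$ is admissible for $(g,A)$.
As $g\in B$ was arbitrary, $B$ is a region.
\end{proof}

\section{Gradient variances and minimal cuts}
\label{app_cut}

We first collect the properties of cuts that we need.

\begin{lemma}\label{lem_cuts}
Let $X$, $K$ and $K'$ be sets of gates.
\begin{enumerate}
\item $\cout(X)=\cin(X)\prod_{v\in X}\alpha_v$.
In particular $\cout(X)\geq\cin(X)$, and at most $\log_q\cout(X)$ gates of $X$ are sources or have an input from outside $X$.
\item $\chi(K\cap K')\,\chi(K\cup K')\leq\chi(K)\,\chi(K')$.
\item Deleting from $K$ all gates that cannot be reached from a source by a path in $K$ does not increase $\chi(K)$.
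\item Deleting from $K$ all gates that start no path in $K$ reaching a wire of $A$ does not increase $\chi(K)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) In the product $\prod_{v\in X}D_v/d_v$ the internal wires of $X$ cancel.
Each gate of the stated kind contributes a factor of at least $q$ to $\cin(X)\prod_v\alpha_v$.

(2) This is the submodularity of graph cuts.
Each wire is counted on the right at least as often as on the left.

(3) Let $X$ be the deleted set.
No wire goes from $K\setminus X$ to $X$.
So all wires entering $X$ belong to the cut of $K$, and they are removed from it.
The wires added to the cut all leave $X$.
Hence $\chi$ is multiplied by at most $\cout(X)/\cin(X)$, which equals $1$ because $X$ contains no source.

(4) Let $X$ be the deleted set.
No wire goes from $X$ to $K\setminus X$.
So all wires leaving $X$ are removed from the cut, while the added wires all enter $X$.
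Hence $\chi$ is multiplied by at most $\cin(X)/\cout(X)\leq1$.
\end{proof}

\paragraph{The sweep.}
The following procedure organizes the regions into a binary tree.
Initially the wires of $A$ are \emph{tracked}.
Visit the gates from last to first.
At gate $v$, let $a$ be the total dimension of its tracked outputs and $b$ that of its other outputs, so that $ab=D_v$.
\begin{itemize}
\item If $a=1$, skip $v$.
\item If $b=1$, accept $v$.
\item Otherwise $a,b\geq q$, and the sweep \emph{branches}: it may accept or reject $v$.
\end{itemize}
When a gate is accepted, its inputs become tracked.

A leaf $\lambda$ of the resulting decision tree determines the set $K_\lambda$ of accepted gates.
Let $\lambda^+$ and $\lambda^-$ be the gates that were accepted and rejected at branchings, and put
\begin{align}\label{eq_chil}
\chi_\lambda=\prod_{e\in A}q_e\prod_{v\in\lambda^+}b_v\prod_{v\in\lambda^-}a_v,
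\end{align}
where $a_v$ and $b_v$ are the values met on the way to $\lambda$.
Call $\lambda$ \emph{proper} if it rejects no owner of $A$.
In that case $K_\lambda$ is a region.
The wires entering it are the tracked outputs of rejected gates.
The wires leaving it are those of $A$ and the untracked outputs of accepted gates.
Therefore, for proper $\lambda$,
\begin{align}\label{eq_proper}
\cin(K_\lambda)=\prod_{v\in\lambda^-}a_v,\qquad
\cout(K_\lambda)=\prod_{e\in A}q_e\prod_{v\in\lambda^+}b_v,\qquad
\chi(K_\lambda)=\chi_\lambda.
\end{align}

A set $B$ of gates selects a leaf $\lambda(B)$: at each branching, accept $v$ if and only if $v\in B$.
If $B$ is a region, backward induction shows that each gate of $B$ has a tracked output and is accepted.
So $\lambda(B)$ is proper and $B\subseteq K_{\lambda(B)}$.

The next lemma is the main estimate.
It gives both the upper bound on the variance and the error bound for the algorithm.

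\begin{lemma}\label{lem_moment}
For every network satisfying Assumption~\ref{ass} and every term,
\begin{align}
\sum_Bw_B\,\chi\big(K_{\lambda(B)}\big)^\gamma\leq1.
\end{align}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem_supp} only regions contribute, and they select proper leaves.
Fix a proper leaf $\lambda$.
We have $\lambda(B)=\lambda$ exactly when $B$ contains $\lambda^+$ and is disjoint from $\lambda^-$.
So the function $f^\lambda=\sum_{B:\lambda(B)=\lambda}\hat f_B$ is obtained from $f$ by replacing $1\oplus R_v$ with $0\oplus R_v$ for $v\in\lambda^+$, and with $1\oplus0$ for $v\in\lambda^-$.
Its second moment is $\sum_{B:\lambda(B)=\lambda}w_B$.

By~\eqref{eq_orth}, this second moment is unchanged if we draw $O$ uniformly from an orthonormal basis of the terms with support $A$.
Evolve this random $O$ backwards through the modified gates, and call the current operator $X$.
We maintain a matrix inequality
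\begin{align}\label{eq_inv}
\E[XX^T]\preceq c\,\Pi_S,
\end{align}
where $X$ is regarded as a vector and $S$ is the set of present wires that are tracked.
At the start it holds with $c=\prod_{e\in A}(q_e^2-1)^{-1}$.

A gate acts on $X$ by a linear map $\Phi$ that is independent of $X$, and $Y\mapsto\E[\Phi Y\Phi^T]$ preserves the order $\preceq$.
It is therefore enough to apply this map to $\Pi_S$.
Equations~\eqref{eq_schur} and~\eqref{eq_J} give the following four cases.
\begin{itemize}
\item \emph{Skipped gate.}
On the outputs, $\Pi_S$ projects onto $I$, and $I$ is mapped to $I$.
So $c$ is unchanged.
\item \emph{Rejected gate.}
The map $J_v(1\oplus0)$ turns the projector on the outputs into the projector onto $I$ on the inputs.
So $c$ is unchanged.
\item \emph{Gate accepted without branching.}
On the outputs, $\Pi_S$ is $\Id$.
It is preserved by $1\oplus R_v^T$, and $J_v$ turns it into $\alpha_v\Id$.
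So $c$ is multiplied by $\alpha_v$.
\item \emph{Gate accepted at a branching.}
On the outputs, the traceless block of $\Pi_S$ has rank $a^2-1$.
Averaging over $0\oplus R_v^T$ gives $\frac{a^2-1}{a^2b^2-1}(0\oplus\Id)\preceq\frac{a^2-1}{a^2b^2-1}\Id$.
After $J_v$ is applied, $c$ has been multiplied by $\alpha_v\frac{a^2-1}{a^2b^2-1}$.
\end{itemize}
At the end no wires remain and $X=f^\lambda$, so $\E[(f^\lambda)^2]\leq c$.
By Lemma~\ref{lem_cuts}(1), the factors $\alpha_v$ multiply to $\cout(K_\lambda)/\cin(K_\lambda)$.
Using~\eqref{eq_proper}, we obtain
\begin{align}\label{eq_leaf}
\chi_\lambda^\gamma\sum_{B:\lambda(B)=\lambda}w_B\leq
\prod_{e\in A}\frac{q_e^{1+\gamma}}{q_e^2-1}\;
\prod_{v\in\lambda^+}\frac{b_v^{1+\gamma}(a_v^2-1)}{a_v^2b_v^2-1}\;
\prod_{v\in\lambda^-}a_v^{\gamma-1}.
\end{align}

Each factor of the first product is at most $\frac43q^{\gamma-1}\leq\frac43\,2^{-6/7}<1$.
At a branching, the factors of the two choices add up to
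\begin{align}
\sigma(a,b)=\frac{b^{1+\gamma}(a^2-1)}{a^2b^2-1}+a^{\gamma-1}\leq b^{\gamma-1}+a^{\gamma-1}.
\end{align}
We check that $\sigma\leq1$.
If $q\geq3$, this follows from $q^{\gamma-1}=1/2$.
If $q=2$ and $\max\{a,b\}\geq3$, then $\sigma\leq2^{-6/7}+3^{-6/7}<0.95$.
If $a=b=2$, then $\sigma=2^{1/7}\big(\frac25+\frac12\big)<0.994$.

By induction on the decision tree, the right-hand sides of~\eqref{eq_leaf} therefore sum to at most $1$ over all leaves.
\end{proof}

\begin{lemma}\label{lem_lower}
If $\Delta=\Delta(g,A)$ is finite, then $\sum_{B\ni g}w_B\geq\Delta^{-\Gamma}$.
\end{lemma}
\begin{proof}
Take an admissible $K$ with $\chi(K)=\Delta$.
The deletion in Lemma~\ref{lem_cuts}(3) preserves admissibility, so we may assume that every gate of $K$ is reached from a source by a path in $K$.
By~\eqref{eq_piv} and $w_B\geq0$, it suffices to bound from below the probability that $g$ is pivotal in $K$.

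For $v\in K$, let $s_v$ be the total dimension of its inputs from $K$.
Each $v\in K$ is a source or has such an input, so $\alpha_vs_v^2\geq q$.
Put
\begin{align}\label{eq_omega}
\omega_v=\frac{\alpha_vs_v^2}{D_v^2}=\frac{s_v^2}{d_vD_v},\qquad\text{so that}\qquad\prod_{v\in K}\omega_v=\frac1{\chi(K)}=\frac1\Delta.
\end{align}
Indeed, an internal wire of $K$ appears twice in the numerators and twice in the denominators, whereas a wire of the cut appears once in a denominator.

Let $\Lambda$ consist of $g$ and all gates reached from $g$ by paths in $K$, and put $\Lambda^\circ=\Lambda\setminus\{g\}$.
For $v\in\Lambda^\circ$, let $s'_v$ be the total dimension of its inputs from $K\setminus\Lambda$.
Such a gate has an input from $\Lambda$, so $s'_v\leq s_v/q$.
Consider the event
\begin{align}\label{eq_event}
\xi_v<p_v(s_v)\quad\text{for all }v\in K\setminus\Lambda^\circ,\qquad
p_v(s'_v)\leq\xi_v<p_v(s_v)\quad\text{for all }v\in\Lambda^\circ.
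\end{align}
On this event, induction in time shows that the run on $K$ lights all of $K$.
No gate of $K\setminus\Lambda$ has an input from $\Lambda$, so the same induction shows that the run on $K\setminus\{g\}$ lights exactly $K\setminus\Lambda$.
By admissibility, $K$ contains all owners of $A$ and $\Lambda$ contains at least one.
Hence $g$ is pivotal in $K$.

The conditions in~\eqref{eq_event} are independent.
For $v\in K\setminus\Lambda^\circ$ the probability is
\begin{align}
p_v(s_v)\geq\omega_v\Big(1-\frac1{\alpha_vs_v^2}\Big)\geq\omega_v(1-q^{-1}).
\end{align}
If $v$ is not a source and has all its inputs from $K$, then in fact $p_v(s_v)=1=\omega_v$.
By Lemma~\ref{lem_cuts}(1), the factor $1-q^{-1}$ is therefore needed for at most $\log_q\cout(K)\leq\log_q\Delta$ gates.

For $v\in\Lambda^\circ$ the probability is
\begin{align}
p_v(s_v)-p_v(s'_v)=\frac{\alpha_v\big(s_v^2-(s'_v)^2\big)}{D_v^2-1}\geq\omega_v(1-q^{-2}).
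\end{align}
If $v$ is not a source and has all its inputs from $\Lambda$, then $s_v=D_v$ and $s'_v=1$, and the probability is $1=\omega_v$.
So the factor $1-q^{-2}$ is needed for at most $\log_q\cout(\Lambda)$ gates.
Every wire that leaves $\Lambda$ also leaves $K$, which gives $\cout(\Lambda)\leq\Delta$.

With~\eqref{eq_omega}, the event~\eqref{eq_event} has probability at least
$\Delta^{-1}[(1-q^{-1})(1-q^{-2})]^{\log_q\Delta}=\Delta^{-\Gamma}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_cut}]
Let $g\in B$ and $w_B>0$.
By Lemma~\ref{lem_supp}, $B$ is admissible, and so is its superset $K_{\lambda(B)}$.
Thus $\chi(K_{\lambda(B)})\geq\Delta$, and no such $B$ exists if $\Delta=\infty$.
Lemmas~\ref{lem_moment} and~\ref{lem_lower} now give
\begin{align}
\Delta^{-\Gamma}\leq\mathcal I_g(f)=\sum_{B\ni g}w_B\leq\Delta^{-\gamma},
\end{align}
and Lemma~\ref{lem_grad} turns this into the first claim.
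If $g$ owns a wire of $A$, then every $B$ with $w_B>0$ contains $g$, so $\Var[f]=\mathcal I_g(f)$.
The formula for $H$ follows from Lemma~\ref{lem_grad} and~\eqref{eq_orth}.
\end{proof}

\section{Tensor networks and layered circuits}
\label{app_arch}

In both corollaries, the statement on variances follows from the bounds on $\Delta$ and Theorem~\ref{th_cut}.

\begin{proof}[Proof of Corollary~\ref{cor_dist}]
Let $K$ be admissible.
The wires of $A$ leave $K$, so $\chi(K)\geq q^k$.
Also $K$ contains a path of at least $\ell$ gates, and hence at least $\lfloor\ell/r\rfloor$ sources.
Lemma~\ref{lem_cuts}(1) gives $\chi(K)\geq q^{\lfloor\ell/r\rfloor}$.

For the upper bound, take a shortest path from $g$ to $A$.
From $g$ and from each owner of $A$, walk backwards along inputs until a source is met.
This is possible because every gate that is not a source has an input, and each walk visits at most $r$ gates.
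The union of these paths is admissible.
It has at most $\ell+r(k+1)$ gates, and each of them touches at most $z$ wires.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_layer}]
The set of all gates is admissible and has cut dimension $q^N$.
Another admissible set consists of one path from the first layer to each wire of $A$, where one of the paths contains $g$.
It has at most $L|A|$ gates, each of which touches at most four wires.
This proves the upper bound.

Now let $K$ be admissible.
For $1\leq t\leq L$, let $S_t$ be the set of registers whose last gate in layers $1,\ldots,t$ belongs to $K$.
All sources are in the first layer, so $K$ contains a path from that layer to an open wire.
Hence every $S_t$ is nonempty.

Suppose that some $S_t$ contains all registers, and let $X$ be the part of $K$ after layer $t$.
Each of the $N$ wires present after layer $t$ either leaves $K$ or enters $X$.
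All wires leaving $X$ also leave $K$, and $\cout(X)\geq\cin(X)$.
Therefore $\cout(K)\geq q^N$.

Otherwise every $S_t$ is a nonempty proper subset.
Consider a window of layers $t+1,\ldots,t+r$ with $t\geq1$.
Suppose that no input wire of a gate in this window belongs to the cut of $K$.
Then each gate in the window is on the same side of the cut as all gates that feed it.
So $S_t=\cdots=S_{t+r}$, and no gate in the window couples $S_t$ to its complement.
This contradicts the hypothesis.
Each of $\lfloor(L-1)/r\rfloor$ disjoint windows therefore contributes a different wire to the cut.
\end{proof}

\section{Classical computation of gradients}
\label{app_alg}

The reason for using closed regions is that each component $\hat f_B$ belongs to a unique smallest one.
Overlaps between regions can then be corrected without simulating any set of larger cut dimension.

\begin{lemma}\label{lem_closure}
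For a region $B$, let $\cl(B)$ be a region that has minimal cut dimension among the regions containing $B$, and is maximal under inclusion among these minimizers.
Then:
\begin{enumerate}
\item $\cl(B)$ is closed, and it is contained in every closed region that contains $B$;
\item every closed region $K$ satisfies $K=K_{\lambda(K)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The region $\cl(B)$ is closed by its definition.
Let $K\supseteq B$ be a closed region.
Applying the deletion of Lemma~\ref{lem_cuts}(4) to $K\cap\cl(B)$ leaves a region that contains $B$.
Hence $\chi(K\cap\cl(B))\geq\chi(\cl(B))$.
Lemma~\ref{lem_cuts}(2) then gives $\chi(K\cup\cl(B))\leq\chi(K)$.
A union of regions is a region, and $K$ is closed, so $K\cup\cl(B)=K$.

(2) We know that $K\subseteq K_{\lambda(K)}$.
Suppose that the sweep selected by $K$ accepts a gate outside $K$, and let $v$ be the first such gate that it visits.
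Then $v$ is accepted without branching, so all its outputs are tracked.
It owns no wire of $A$, so all its outputs enter $K$.
Thus $K\cup\{v\}$ is a region, and its cut dimension is at most $\chi(K)\,d_v/D_v\leq\chi(K)$.
This contradicts the closedness of $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_alg}]
Put $T=M^{1/\gamma}$ and $\beta=1/\log_2q\leq1$.
Let $\mathcal C$ be the set of closed regions with cut dimension at most $T$.

\emph{Error.}
Only regions $B$ contribute to~\eqref{eq_ES}, by Lemma~\ref{lem_supp}.
Let $K\in\mathcal C$.
By Lemma~\ref{lem_closure}(1), a region $B$ lies in $K$ if and only if $\cl(B)\subseteq K$.
In that case $\chi(\cl(B))\leq\chi(K)\leq T$, so $\cl(B)\in\mathcal C$.
Equation~\eqref{eq_fK} becomes
\begin{align}
f_K=\sum_{K'\in\mathcal C,\ K'\subseteq K}\ \ \sum_{B:\ \cl(B)=K'}\hat f_B.
\end{align}
By induction over inclusion, the numbers computed in step~3 of the algorithm are $u_K=\sum_{B:\cl(B)=K}\hat f_B$.
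Consequently, as an identity between functions of the gates,
\begin{align}
f-\tilde f=\sum_{B:\ \chi(\cl(B))>T}\hat f_B.
\end{align}
Since $K_{\lambda(B)}$ is a region containing $B$, we have $\chi(K_{\lambda(B)})\geq\chi(\cl(B))$.
Lemma~\ref{lem_moment} therefore gives
\begin{align}
\E\big[(f-\tilde f)^2\big]=\sum_{B:\ \chi(\cl(B))>T}w_B\leq T^{-\gamma}=\frac1M.
\end{align}
The bound on the derivative follows from Lemma~\ref{lem_grad} with $h=f-\tilde f$.
By~\eqref{eq_orth}, the errors belonging to orthogonal terms are orthogonal.
Together with Lemma~\ref{lem_grad}, this gives the statement for $H$.

\emph{Listing the regions.}
Explore the decision tree of the sweep.
Abandon a branch when it rejects an owner of $A$, or when the partial product in~\eqref{eq_chil} exceeds $T$.
Each branching multiplies this product by at least $q$.
So the explored tree has $O(2^{\log_qT})=O(T^\beta)$ nodes, and each takes $O(W)$ operations.

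The surviving leaves give a list of regions with cut dimension at most $T$.
By Lemma~\ref{lem_closure}(2), it includes $\mathcal C$.
If a listed region $K$ is not closed, then $\cl(K)$ is a strictly larger listed region whose cut dimension is no larger.
Comparing all pairs in the list thus identifies $\mathcal C$ and its inclusions.
This takes $O(WT^{2\beta})$ operations, which also covers step~3.

\emph{Evaluating a region.}
Maximally entangle each wire entering $K$ with a reference register.
Apply the gates of $K$ in order and keep all wires that leave $K$.
The length of the state vector never decreases, and its final value is $\cin(K)\cout(K)\leq T$.
The final vector $|\phi\rangle$ satisfies $f_K=\langle\phi|O|\phi\rangle$.
If $g\in K$, let $|\phi'\rangle$ be computed in the same way with $G$ inserted after gate $g$.
Then $\partial_{g,G}f_K=\operatorname{Im}\langle\phi|O|\phi'\rangle$.
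If $g\notin K$, the derivative is zero.
Each region thus takes $O(WT)$ operations.

The total is $O(WT^{1+\beta})=O(WM^{(1+\beta)/\gamma})$, and $(1+\beta)/\gamma=\nu$.
\end{proof}

\paragraph{The sampling error.}
Let $O$ and $G$ be Pauli strings, and let $f_\pm$ be the cost function at $\theta=\pm\pi/2$.
Then $\partial_{g,G}f=(f_+-f_-)/2$.
A shot has outcome $\pm1$ and variance $1-f_\pm^2$.
With $M/2$ shots at each shift, the estimate is unbiased and has variance $(2-f_+^2-f_-^2)/(2M)$.
The shifted gate is again a $2$-design, so the mean squared error is $(1-\E[f^2])/M$.

Fix $e\in A$.
By Lemma~\ref{lem_light}, $\E[f^2]$ is at most the probability that $e$ is lit in the run on all gates.
By the same lemma, this probability equals $\E[\langle\psi|P|\psi\rangle^2]$ for each of the $q_e^2-1$ elements $P$ of an orthonormal traceless basis on $e$.
These squares add up to $q_e\Tr\rho_e^2-1\leq q_e-1$, where $\rho_e$ is the reduced state on $e$.
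Hence $\E[f^2]\leq1/(q_e+1)\leq1/3$, and the mean squared error lies between $2/(3M)$ and $1/M$.

\begin{proof}[Proof of Theorem~\ref{th_compare}]
Delete the gates outside the causal cone, which changes neither $f$ nor its derivatives.
Every remaining gate has $D_v\geq q^2$, has at most $z$ outputs, and has unit cost $O(d_v)$.
Pauli strings only permute the entries of a vector and change their phases.
Therefore
\begin{align}\label{eq_W}
W=O\Big(z\sum_vd_v\Big)=O\Big(\frac{z\,C_{\mathrm{qu}}}{q^2M}\Big).
\end{align}
To match the sampling error, it suffices to apply Theorem~\ref{th_alg} with $M'=3M/2$.
Here $\nu\leq3$, so the cost is $O(WM^\nu)$.

(1) If $M\leq q^{(\log_2q-1)/2}$, then $M^{\nu-1}\leq q$, and the claim follows from~\eqref{eq_W}.

(2) Put $T=(M')^{1/\gamma}$, and recall that $\gamma=1-\beta$ and $q^\beta=2$.
If $T\leq q^{2w}$, the algorithm of Theorem~\ref{th_alg} takes
\begin{align}
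O(WT^{1+\beta})=O(WM'T^{2\beta})=O(16^wWM)
\end{align}
operations.
If $T>q^{2w}$, then $M'>q^{2w\gamma}=4^{-w}q^{2w}$.
In this case we evaluate $f_\pm$ exactly, by evolving a density matrix with at most $q^{2w}$ entries through the causal cone.
This takes $O(Wq^{2w})=O(4^wWM)$ operations.
In both cases the claim follows from~\eqref{eq_W}.
\end{proof}

\end{document}
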